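# Size and Recurrence Lower Bounds for Free Energy Gating Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that composes skills must decide how much weight each one receives. In the GateMod model of Rossi, Centorrino, Bullo and Russo, the weights minimize a free energy and are computed by a recurrent circuit with one logarithmic neuron per action. We determine how far this circuit can be simplified when the costs and the $n\ge2$ primitives over $d\ge2$ actions are inputs ranging over an open set. All semialgebraic computation is free. First, among circuits with a unique equilibrium depending continuously on the input, exactly $n+d-2$ neurons are needed. With fewer, each architecture has an error floor that no choice of parameters or activation functions removes. Second, a smooth feedforward circuit of any size that is exact must contain a function of $n(d-1)+\min\{n,d\}-1$ variables, and this is sharp. In particular, the gate for two primitives and two actions is not a composition of smooth functions of two variables. Third, an exact circuit with a smooth nondegenerate equilibrium and activations such as exp, log or tanh has $n+d-2$ neurons in a single recurrent loop. Finally, a smooth state from which the gate is read out by exponentials and logarithms has dimension at least $\min\{n,d\}-1$, which is also sharp.

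## Introduction

Normative models explain a neural circuit by deriving it from an objective. The explanation is strongest when the features of the circuit are forced by the objective and do not depend on the chosen solver. Establishing this requires lower bounds against other circuits.

GateMod [1] is a natural case. Its objective, GateFrame, selects a mixture of primitive policies by minimizing a free energy. Its dynamics, GateFlow, has the optimal weights as its equilibrium. Its circuit, GateNet, combines one logarithmic neuron per action, a softmax stage [2], and multiplicative dendrites that supply the current primitives. The output is only a list of $n$ weights, so one might hope to remove most of the action layer, or to replace feedback by better activation functions.

General representation theorems encourage this hope. In answer to the continuous form of Hilbert's thirteenth problem [3], Kolmogorov and Arnold showed that continuous functions of one variable and addition generate every continuous function on a cube [4]. Maiorov and Pinkus found an analytic activation with which feedforward networks of fixed size achieve arbitrary accuracy [5].

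The classical obstructions do not settle the question. Ostrowski's example of a function that resists analytic superposition satisfies no algebraic differential equation [6]. Counting arguments produce further examples inside large families of functions [7], and there are examples among solutions of partial differential equations [8]. The gate, however, is one explicit function, and all its derivatives lie in a field of finite transcendence degree. Liouville theory excludes elementary formulas for implicit functions [9, 10] and has been applied to circuits of exponentials and logarithms [11], but it does not allow new activations. The Lambert function, for instance, is not elementary, yet it is a single neuron. Recent bounds for sigmoid circuits [12] also fix the activation, and concern Boolean functions.

Here we prove matching upper and lower bounds for the gate. The bound on size allows arbitrary activations and survives approximation. The bound on feedforward computation concerns exact circuits and allows arbitrary smooth functions of many variables. It resolves the smooth analogue of Hilbert's superposition question for the gate. Two further bounds concern the size of recurrent loops and the dimension of the state. We know of no earlier circuit lower bound for this gating rule.

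## Circuit Set-up

Fix $n,d\ge2$ and a temperature $\varepsilon>0$. A *context* is a pair $x=(\Pi,c)$. The columns of the positive $d\times n$ matrix $\Pi=(\pi_{u\alpha})$ are the primitives, each summing to one. The vector $c\in\mathbb R^d$ contains the action costs. Adding a constant to $c$ changes nothing, so we set $c_d=0$. In the discrete-action setting of [1], the *gate* is

$$w^*(x)=\arg\min_{w\in\Delta_n}\ \sum_{u=1}^d p_u(\ln p_u+c_u)+\varepsilon\sum_{\alpha=1}^n w_\alpha\ln w_\alpha,\qquad p=\Pi w.\tag{1}$$

For $\alpha<n$ and $u<d$, put

$$B_{\alpha u}=\pi_{u\alpha}-\pi_{un},\qquad v_u=\pi_{un},\qquad g_\alpha=\ln\frac{w_\alpha}{w_n},\qquad \ell_u=\ln\frac{p_u}{p_d}.$$

We drop the last entry of $c$, and write $\bar w,\bar p$ for $w,p$ without their last entries. The coordinates $x=(B,v,c)$ range over a convex open set $\mathcal X$. The objective is strictly convex and its minimizer is interior, so the gate is the unique solution of

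$$\varepsilon g+B(\ell+c)=0,\qquad \bar p=v+B^\top\bar w.\tag{2}$$

A *circuit* consists of finitely many units and is described by its equilibrium equations

$$b_j=\sigma_j(a_j),\qquad a_j=P_j(\theta,x,b),\qquad \hat w=Q(\theta,x,b).\tag{3}$$

The *architecture* $(P,Q)$ is semialgebraic and $\theta$ is a real parameter vector. Thus sums, products, divisions, rectifiers and uniquely solvable polynomial systems are all free. The *arity* of unit $j$ is the dimension of $a_j$. A *neuron* is a unit of arity one, although its dendrite $P_j$ may combine any number of signals.

Draw an edge $i\to j$ when $P_j$ depends on $b_i$. A *loop* is a strongly connected component containing a cycle. A circuit without loops is *feedforward*. We use two standing conditions, separately.

- A circuit is *well posed* on an open set $\Omega\subseteq\mathcal X$ if each $x\in\Omega$ has exactly one equilibrium $a(x)$, and $a$ is continuous. Nothing else is required of the activations.
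- A circuit is *regular* at $x_0$ if it has an equilibrium near which $P,Q,\sigma$ are $C^\infty$ and at which $I-\partial_bP\,D\sigma$ is invertible. Invertibility is automatic for feedforward circuits. A regular circuit is *exact* if $\hat w=w^*$ near $x_0$ along the resulting equilibrium branch.

Throughout,

$$N=n+d-2,\qquad \kappa=\min\{n,d\}-1,\qquad R=n(d-1)+\kappa.$$

## Results

### The Gate Needs Exactly $n+d-2$ Neurons

GateNet evaluates $d+2n+1$ logarithms and exponentials. Working with ratios gives a circuit with $N$ neurons:

$$\ell_u=\ln\frac{(\Pi w)_u}{(\Pi w)_d},\qquad y_\alpha=\exp\!\big(-\varepsilon^{-1}[B(\ell+c)]_\alpha\big),\qquad w=\frac{(y_1,\dots,y_{n-1},1)}{1+\sum_{\alpha<n} y_\alpha}.\tag{4}$$

Replacing the last equality by a leaky integrator gives GateFlow.

No further neuron can be removed. For every architecture with fewer than $N$ neurons and every nonempty open $\Omega$, there is $\eta>0$ such that every well-posed circuit with that architecture has uniform error at least $\eta$ on $\Omega$ (Theorem 1). The floor is independent of the parameters and the activations. Even for two primitives, where the output is one number, the circuit needs as many neurons as there are actions.

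### The Gate Has No Smooth Feedforward Decomposition

The gate is a function of $(\Pi,c)$, and also of $(\Pi,Bc)$. The shorter description has $R$ variables. Every exact regular feedforward circuit contains a unit of arity at least $R$ (Theorem 2). Depth and width do not help: some unit needs as many arguments as the whole problem.

For $n=d=2$, the gate is the solution $w(\pi,\pi',c)$ of

$$\varepsilon\ln\frac{w}{1-w}+(\pi-\pi')\Big(\ln\frac{p}{1-p}+c\Big)=0,\qquad p=w\pi+(1-w)\pi'.$$

On no open set is this function a finite composition of $C^\infty$ functions of two variables, even with smooth semialgebraic functions of any number of variables added. With feedback, two neurons compute it.

### The Neurons Must Share a Loop

One could still try to place most neurons before or after a small recurrent core, or to chain many small loops. Call an activation *first order* if $\sigma'(t)=\psi(t,\sigma(t))$ near the operating point, with $\psi$ smooth and semialgebraic. Exponentials, logarithms, logistic functions and tanh are examples.

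Every exact regular circuit of first-order neurons has a loop with at least $N$ neurons, as in Eq. (4). For arbitrary smooth neurons and $n\le d$, some loop has at least $(1-1/n)N$ neurons (Theorem 3). Both statements allow any number of additional neurons.

### The State Needs $\min\{n,d\}-1$ Dimensions

Suppose that any mechanism produces a state depending smoothly on the context, and that a regular feedforward circuit of exponential and logarithmic neurons recovers the gate from the state and the context. Then the state has dimension at least $\kappa$ (Theorem 4). GateFlow evolves on a simplex of dimension $n-1$, so it is minimal in this sense when $n\le d$.

## Discussion

Under the stated conditions, two features of GateNet follow from its objective: a population that grows with the action space, and feedback through that population. The proofs use only the equilibrium equations of [1], and none of its convergence estimates.

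*Why must the primitives vary?* In GateMod they depend on the state of the agent. If they are frozen and $n=2$, one tailored neuron applied to $Bc$ suffices. Our bounds concern open sets of contexts and need not hold on lower-dimensional families.

*What survives approximation?* The size bound does, although our proof gives no numerical value for $\eta$. The necessity of feedback concerns exact smooth computation. It fails for merely continuous activations by [4], and for approximation by [5].

*Can tailored activations shorten the loop?* For $n\le d$ we leave a gap between $(1-1/n)N$ and $N$. For $n>d$ and arbitrary smooth neurons, we prove only that a loop exists.

## Methods

**Counting neurons.** Where all neurons are held constant, a well-posed circuit is semialgebraic, whatever its activations. On a suitable slice of contexts, the gate is semialgebraic only along curves that keep both the weights and the policy constant. These have $N$ degrees of freedom, and a covering argument shows that fewer than $N$ neurons cannot control them.

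**Locating the computation.** We attach a differential field to each stage of a circuit, as in Liouville theory. Using theorems of Ax [13] and Rosenlicht [14], we show that such a field contains either the whole gate or no algebraic information about it. The gate therefore appears in a single stage. We then study the directions along which the inputs of that stage are constant. This step is in the spirit of internality to the constants in the model theory of differential fields. The state bound uses the predimension method of Hrushovski, as applied to exponentials by Zilber [15].

---

# Supplementary Information

Sec. 1 collects the cited results. Sec. 2 states the auxiliary lemmas and Sec. 3 the four theorems. All proofs are in Sec. 4.

## 1 Background

### Notation

Fix $x_0\in\mathcal X$ and let $\mathbb M$ be the fraction field of $\mathbb R[[x-x_0]]$. The common kernel of its partial derivatives is $\mathbb R$. Smooth functions are represented in $\mathbb M$ by their Taylor series. An analytic function on $\mathcal X$ is zero in $\mathbb M$ only if it vanishes identically.

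We write $\operatorname{td}$ for transcendence degree. The *closure* of a subfield consists of the elements of $\mathbb M$ algebraic over it. A derivation that maps a subfield into its closure preserves that closure. Let $K_0$ be the closure of $\mathbb R(x)$. A subfield is *admissible* if it is closed, contains $K_0$, and is preserved by all partial derivatives. A vector or matrix belongs to a field when its entries do.

### Exponentials and Algebraic Independence

**Fact 1** ([13, Theorem 3]). *Let a field of characteristic zero carry derivations $\partial_j$ with common kernel $C$. Suppose that $y_i\ne0$ and $\partial_jy_i=y_i\partial_jz_i$ for all $j$ and $i=1,\dots,q$. If the $z_i$ are $\mathbb Q$-linearly independent modulo $C$, then*
$$\operatorname{td}(C(y,z)/C)\ge q+\operatorname{rank}(\partial_jz_i).$$

We use two consequences. For one pair, $\operatorname{td}(C(y,z)/C)\le1$ forces $z\in C$. For power series $\zeta_1,\dots,\zeta_q$ that are $\mathbb Q$-linearly independent modulo $\mathbb R$,

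$$\operatorname{td}\big(K_0(\zeta,e^\zeta)/K_0\big)\ge q.\tag{S1}$$

To obtain (S1), choose coordinates whose gradients form a basis modulo the gradients of the $\zeta_i$. They are algebraically independent over $\mathbb R(\zeta,e^\zeta)$. Hence $\operatorname{td}(\mathbb R(x,\zeta,e^\zeta)/\mathbb R)\ge q+\dim\mathcal X$.

**Fact 2** ([14, Theorem 1 and Proposition 4]). *Let $K$ be admissible and let $\zeta_1,\dots,\zeta_q$ be power series. If $\operatorname{td}(K(\zeta,e^\zeta)/K)<q$, then $\nu^\top\zeta\in K$ for some nonzero $\nu\in\mathbb R^q$.*

### Semialgebraic Sets and Coverings

A *Nash* map is a smooth semialgebraic map.

**Fact 3** ([16, 17]). *Every semialgebraic set is a finite union of points and Nash-diffeomorphic images of open cubes. A Hausdorff limit of compact sets from one bounded semialgebraic family is semialgebraic.*

**Fact 4** (Hex theorem [18]). *If at most $N$ relatively open sets cover $[0,1]^N$, one of them contains a path joining two opposite faces.*

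This form follows from the discrete theorem by coloring a grid much finer than the Lebesgue number of the cover.

## 2 Auxiliary Statements

### 2.1 General Tools

**Lemma 1** (Substitution). *Let $X(x)$ be smooth and let $f$ be Nash near $X(x_0)$. In $\mathbb M$, the series $f(X)$ is algebraic over $\mathbb R(X)$. The same holds for every partial derivative of $f$.*

**Lemma 2** (Adjoining constants). *Let $\xi$ be a derivation of $\mathbb M$ preserving a closed subfield $E$. If $y\ne0$ and $z$ are algebraic over $E(\ker\xi)$ and $\xi y=y\,\xi z$, then $\xi z\in E$.*

**Lemma 3** (Large fibers). *If $m<N$, every continuous map $[0,1]^N\to\mathbb R^m$ is constant on some compact connected set meeting two opposite faces.*

Lemma 3 is a standard consequence of covering theory. We include its short proof.

### 2.2 Properties of the Gate

From now on $w,p,g,\ell$ denote the solution of Eq. (2). Put

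$$z=(g,\ell),\qquad y=e^z,\qquad s=\ell+c,\qquad S(q)=\operatorname{diag}(q)-qq^\top.$$

Then $\mathbb R(x,y,z)=\mathbb R(x,\bar w,\ell)$. Differentiating Eq. (2) along a vector field $\xi$ gives

$$\varepsilon\,\xi g+B\,\xi\ell=-(\xi B)s-B\,\xi c,\tag{S2}$$

$$-B^\top S(\bar w)\,\xi g+S(\bar p)\,\xi\ell=\xi v+(\xi B)^\top\bar w.\tag{S3}$$

Write the left-hand sides as $J\,\xi z$. The matrix $J$ is invertible, since its Schur complement $S(\bar p)+\varepsilon^{-1}B^\top S(\bar w)B$ is positive definite. In particular, the gate is analytic on $\mathcal X$.

**Lemma 4** (Sensitivities). *Let $\nu=(\nu',\nu'')\in\mathbb R^{n-1}\times\mathbb R^{d-1}$ be nonzero and $\phi=\nu^\top z$. Define $(\lambda,\mu)=J^{-\top}\nu$, that is,*

$$\varepsilon\lambda-S(\bar w)B\mu=\nu',\qquad B^\top\lambda+S(\bar p)\mu=\nu''.\tag{S4}$$

*Then*

$$\partial_v\phi=\mu,\qquad \partial_c\phi=-B^\top\lambda,\qquad \partial_B\phi=\bar w\mu^\top-\lambda s^\top.\tag{S5}$$

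*For every nonzero $h\in\mathbb R^{d-1}$, the function $h^\top B^\top\lambda$ is nonconstant. Consequently, the entries of $z$ are linearly independent modulo constants.*

**Lemma 5** (All or nothing). *For an admissible field $K$, either the $N$ entries of $(\bar w,\ell)$ are algebraically independent over $K$, or $y,z\in K$. The first alternative holds for $K_0$.*

## 3 Lower Bounds for Gating Circuits

**Theorem 1** (Size). *Fix a nonempty open $\Omega\subseteq\mathcal X$ and an architecture consisting of $m<N$ neurons. There is $\eta>0$ such that*
$$\sup_{x\in\Omega}\|\hat w(x)-w^*(x)\|\ge\eta$$
*for all parameters and activations that make the circuit well posed on $\Omega$. Circuit (4) has $N$ neurons and is well posed, regular and exact on $\mathcal X$.*

**Theorem 2** (Arity). *Every exact regular feedforward circuit has a unit of arity at least $R$. Arity $R$ suffices.*

**Theorem 3** (Loops). *Every exact regular circuit consisting of neurons has a loop. Moreover:*

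1. *if its activations are first order, some loop has at least $N$ neurons;*
2. *if $n\le d$, some loop has at least $(1-1/n)N$ neurons.*

**Theorem 4** (State). *Let $t(x)\in\mathbb R^f$ be smooth near $x_0$. Suppose that a regular feedforward circuit with inputs $(x,t)$ and activations $\exp$ and $\ln$ outputs $w^*(x)$ at $(x,t(x))$ for all $x$ near $x_0$. Then $f\ge\kappa$. Dimension $\kappa$ suffices.*

Theorems 2 and 3 rest on the following lemma. A *block* is a strongly connected component of the circuit.

**Lemma 6** (Critical block). *An exact regular circuit has a block, with inputs $a\in\mathbb R^r$, activations $\sigma$ and outputs $b$, and an admissible field $K$, with the following properties.*

1. *The entries of $(\bar w,\ell)$ are algebraically independent over $K$. They are algebraic over the field generated by $K$ and all derivatives $(\partial^\gamma\sigma)(a)$, including order zero.*
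2. *Let $E$ be the closure of $K(b)$ if the block is a loop, and let $E=K$ otherwise. Then $a\in E$. Among the vector fields with coefficients in $E$, there is an $E$-subspace $\mathcal D$ of codimension at most $r$ such that $\xi z\in E$ for all $\xi\in\mathcal D$.*

## 4 Proving the Statements

### Proof of Lemma 1

There is a nonzero real polynomial $A$ with $A(X',f(X'))=0$ for $X'$ near $X(x_0)$. Choose a real vector $h$ such that $A(X+\tau h,T)$ is a nonzero polynomial in $(\tau,T)$ over $\mathbb M$. Write it as $\tau^eA_1(\tau,T)$ with $A_1(0,T)\ne0$.

The ring $\mathbb R[[x-x_0,\tau]]$ is a domain, so $A_1(\tau,f(X+\tau h))=0$ in it. Setting $\tau=0$ gives the required equation. Derivatives of Nash functions are Nash. ∎

### Proof of Lemma 2

Choose $t_1,\dots,t_k\in\ker\xi$, algebraically independent over $E$, such that $y,z$ lie in the closure $E'$ of $E(t)$. The derivation $\xi$ preserves $E'$. Extend $\partial/\partial t_j$ to a derivation $D_j$ of $E'$. The commutator $[\xi,D_j]$ vanishes on $E(t)$, hence on $E'$.

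Consider the injective ring homomorphism

$$T:E'\to E'[[\tau]],\qquad Tf=\sum_{i\ge0}\frac{\xi^if}{i!}\tau^i.$$

It fixes each $t_j$ and sends $E$ into $E[[\tau]]$. Therefore

$$Y=Ty/y,\qquad Z=Tz-z$$

are algebraic over the subfield $E((\tau))(t)$ of $E'((\tau))$. They satisfy $dY/d\tau=Y\,dZ/d\tau$, with $Y(0)=1$ and $Z(0)=0$. Thus $Y=\exp Z$.

Extend $D_j$ coefficientwise to $E'((\tau))$. Then $D_jY=YD_jZ$. The kernel of $D_j$ contains $E((\tau))$ and every $t_i$ with $i\ne j$, so $(Y,Z)$ has transcendence degree at most one over this kernel. Fact 1 gives $D_jZ=0$.

The coefficient of $\tau$ yields $D_j(\xi z)=0$ for every $j$. The coefficients of the monic minimal polynomial of $\xi z$ over $E(t)$ are therefore killed by every $D_j$, and so lie in $E$. Since $E$ is closed, $\xi z\in E$. ∎

### Proof of Lemma 3

Call the map $a$ and fix $\delta>0$. For $i=0,\dots,m$, let $U_i$ be the open set where no coordinate of $a/\delta$ is congruent to $i/(m+1)$ modulo one. The $m$ coordinates exclude at most $m$ indices, so these sets cover the cube.

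By Fact 4, some $U_i$ contains a path joining opposite faces. Along this path each coordinate of $a$ varies by at most $\delta$. A Hausdorff limit of such paths as $\delta\to0$ has the stated properties. ∎

### Proof of Lemma 4

Multiply (S2) by $\lambda^\top$, multiply (S3) by $\mu^\top$, and add. This gives (S5).

The function $h^\top B^\top\lambda$ vanishes at $B=0$, so it suffices to show that it does not vanish identically. Fix $v,c$ and take $B=\tau ek^\top$, with real vectors $e,k$ and small $\tau$. At $\tau=0$, Eq. (S4) gives $\lambda=\nu'/\varepsilon$ and $\mu=\mu_0:=S(v)^{-1}\nu''$.

If $\nu'\ne0$, choose $e=\nu'$ and $k=h$. Then

$$h^\top B^\top\lambda=\tau\|h\|^2\|\nu'\|^2/\varepsilon+O(\tau^2).$$

If $\nu'=0$, then $\mu_0\ne0$. Choose $e\ne0$ and $k$ orthogonal to neither $h$ nor $\mu_0$. By (S4),

$$h^\top B^\top\lambda=\varepsilon^{-1}\tau^2(k^\top h)(k^\top\mu)\,e^\top S(\bar w)e.$$

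Both expressions are nonzero for small $\tau\ne0$. Finally, $\partial_c\phi\ne0$, so $\phi$ is nonconstant. ∎

### Proof of Lemma 5

The claim about $K_0$ follows from Lemma 4 and (S1).

Suppose that $(\bar w,\ell)$ is algebraically dependent over $K$. Then $\operatorname{td}(K(y,z)/K)<N$, and Fact 2 gives $\phi=\nu^\top z\in K$ with $\nu\ne0$. All three derivatives in (S5) belong to $K$. We recover the gate from them in three steps.

*The policy.* By (S4), $S(\bar p)\mu\in K$. By (S4) and Lemma 4, $h^\top S(\bar p)\mu\ne0$ for every nonzero real $h$. Put $\mu_d=0$ and $\rho=\bar p^\top\mu$. Taking $h$ to be a coordinate vector or $-\mathbf 1$ shows that

$$k_u:=p_u(\mu_u-\rho)\in K\setminus\{0\},\qquad u=1,\dots,d.$$

Since the $p_u$ sum to one,

$$\sum_{u=1}^d\frac{k_u}{\mu_u-\rho}=1.$$

Clearing denominators gives an equation of degree exactly $d$ for $\rho$ over $K$. Hence $\rho\in K$, and then $p\in K$.

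*The logarithms.* We have

$$B^\top\partial_B\phi=(\bar p-v)\mu^\top-(B^\top\lambda)s^\top.$$

The vector $B^\top\lambda$ is nonzero and belongs to $K$. Thus $s\in K$, and Eq. (2) gives $z\in K$.

*The weights.* For $\alpha<n$, let

$$q_\alpha=B^\top(e_\alpha-\bar w)=B^\top e_\alpha-\bar p+v\in K.$$

By (S4), $\varepsilon\lambda_\alpha=\nu'_\alpha+w_\alpha q_\alpha^\top\mu$. The transpose of row $\alpha$ of $\partial_B\phi$ is therefore

$$w_\alpha\big(I-\varepsilon^{-1}sq_\alpha^\top\big)\mu-\varepsilon^{-1}\nu'_\alpha s.$$

The matrix in parentheses equals $I$ at $B=0$, so it is invertible over $\mathbb M$. Also $\mu\ne0$, because $S(\bar p)\mu\ne0$. Thus $w_\alpha$ multiplies a nonzero vector over $K$, and $w_\alpha\in K$. Together with $p\in K$, this gives $y\in K$. ∎

### Proof of Lemma 6

Order the blocks so that each depends only on itself and earlier blocks. The matrix $I-\partial_bP\,D\sigma$ is then block triangular, so its diagonal blocks are invertible.

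For block $j$, write $a,b,\sigma,P$ for its own data and $b^-$ for the earlier outputs. Let $K_j$ be the closure of the field generated by $K_{j-1}$ and all $(\partial^\gamma\sigma)(a)$. Let $E_j$ be the closure of $K_{j-1}(b)$ if the block is a loop, and $K_{j-1}$ otherwise.

We show by induction that $K_j$ is admissible. By Lemma 1, $a$ and the derivatives of $P$ along the branch belong to $E_j$. Differentiating the equilibrium equation gives

$$\big(I-\partial_bP\,D\sigma(a)\big)\,\partial_xa=G,\qquad G:=\partial_xP+\partial_{b^-}P\,\partial_xb^-.\tag{S6}$$

Since $K_{j-1}$ is admissible, $G\in E_j$. Hence $\partial_xa\in K_j$, and the chain rule shows that $K_j$ is admissible.

The last field contains $w$, by Lemma 1. By Lemma 5, there is a first $j\ge1$ with $y,z\in K_j$, and $(\bar w,\ell)$ is algebraically independent over $K:=K_{j-1}$. This proves item 1.

Put $E=E_j$, and let $\mathcal D$ be the kernel of $G$ over $E$, viewed as a space of vector fields. Its codimension is at most $r$. By (S6), each $\xi\in\mathcal D$ kills $a$, and hence every $(\partial^\gamma\sigma)(a)$. In particular $\xi b=0$. Since also $\xi K\subseteq E$, the derivation $\xi$ preserves $E$. The entries of $y,z$ are algebraic over $E(\ker\xi)$, so Lemma 2 gives $\xi z\in E$. ∎

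### Proof of Theorem 1

The equilibrium equations of circuit (4) are equivalent to Eq. (2). Their Jacobian equals $J$ up to invertible factors. This proves the last statement. For the lower bound we proceed in three steps.

*Step 1: a slice of contexts.* The analytic function $s$ is not identically zero, because $\ell$ does not depend on $c$ when $B=0$. Choose a point of $\Omega$ where $s\ne0$ and where the first row $\beta$ of $B$ makes

$$\varepsilon,\beta_1,\dots,\beta_{d-1}$$

linearly independent over $\mathbb Q$. Let $\Sigma\subset\Omega$ be a small compact box around this point, within the affine space on which the first row of $B$ equals $\beta$.

At this point the right-hand sides of (S2) and (S3) take every value as $\xi$ ranges over directions in $\Sigma$. Indeed, $\xi c$ controls the first entry of (S2), the other rows of $\xi B$ control its other entries, and $\xi v$ controls (S3). Hence $z|_\Sigma$ has rank $N$ there. Choose an embedded $N$-cube $\mathcal I\subset\Sigma$ on which $z$ is injective.

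*Step 2: $z$ takes finitely many values on any semialgebraic subset of the graph of $w^*|_\Sigma$.* By Fact 3, it suffices to show that $z$ is constant along each Nash arc in this graph. Along such an arc, $x$ and $y$ are algebraic functions of one variable. The first equation in (2) gives

$$\varepsilon\frac{dy_1}{y_1}+\sum_{u<d}\beta_u\frac{dy_{n-1+u}}{y_{n-1+u}}+d(\beta\cdot c)=0.$$

Pass to a compact Riemann surface on which these functions are meromorphic, and take residues. By the independence over $\mathbb Q$, every $y_i$ in the display has order zero at every point, and is therefore constant.

Thus $\ell$ is constant, and $g=-\varepsilon^{-1}B(\ell+c)$ is algebraic. The form $dy_\alpha/y_\alpha=dg_\alpha$ then has no residues, so each $y_\alpha$ with $\alpha<n$ is constant too.

*Step 3: the error floor.* Suppose that well-posed circuits with parameters $\theta^i$ and activations $\sigma^i$ have errors $\eta_i\to0$. By Lemma 3, the equilibrium of circuit $i$ has a constant value $a^i$ on a compact connected set $T_i\subset\mathcal I$ meeting opposite faces. Put $b^i=\sigma^i(a^i)$, and let $\Gamma_i$ be the topological closure of

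$$\big\{\big(x,Q(\theta^i,x,b^i)\big):x\in\Sigma,\ P(\theta^i,x,b^i)=a^i\big\}.$$

At each context in this set, $a^i$ is an equilibrium, and hence the only one. So every $(x,w')\in\Gamma_i$ satisfies $\|w'-w^*(x)\|\le\eta_i$.

The sets $\Gamma_i$ belong to one bounded semialgebraic family, indexed by $(\theta,a,b)$ and independent of the activations. Along a subsequence, $\Gamma_i\to\Gamma$ and $T_i\to T$ in Hausdorff distance. By Fact 3, $\Gamma$ is semialgebraic. It lies in the graph of $w^*|_\Sigma$ and contains the graph over $T$.

By Step 2, $z$ takes finitely many values on the connected set $T$, so it is constant there. But $T$ meets two opposite faces and $z$ is injective on $\mathcal I$. This is a contradiction. ∎

### Proof of Theorem 2

By Eq. (2), each weight is an analytic function of $(\Pi,c)$ and also of $(\Pi,Bc)$. Hence arity $R$ suffices.

For the lower bound, apply Lemma 6. The critical block is not a loop, so it is a single unit of arity $r$, and $E=K$. Let $\xi\in\mathcal D$. Then $\xi g,\xi\ell\in K$, and (S2) gives $(\xi B)\ell\in K$. Since $\ell$ is algebraically independent over $K$, we get $\xi B=0$.

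Eq. (S3) becomes

$$S(v+B^\top\bar w)\,\xi\ell-B^\top S(\bar w)\,\xi g=\xi v.\tag{S7}$$

Since $\bar w$ is algebraically independent over $K$, this is a polynomial identity in $\bar w$. Substitute $\bar w=0$ and $\bar w=e_1$, at both of which $S(\bar w)=0$. With $v'=v+B^\top e_1$, we obtain

$$S(v)\,\xi\ell=\xi v=S(v')\,\xi\ell.$$

The entries of $v,v'$ are independent coordinates. The polynomial $\det(S(v)-S(v'))$ is nonzero, as one sees by setting $v'=0$. Hence $\xi\ell=0$ and $\xi v=0$.

The quadratic part of (S7) now reads $(B^\top\bar w)(\bar w^\top\xi g)=0$, so $\xi g=0$. Finally, (S2) gives $B\,\xi c=0$. We have shown that

$$\mathcal D\subseteq\{\xi:\ \xi B=0,\ \xi v=0,\ B\,\xi c=0\}.$$

The matrix $B$ has rank $\kappa$ over $K$. The space on the right therefore has codimension $(n-1)(d-1)+(d-1)+\kappa=R$, and so $r\ge R$. ∎

### Proof of Theorem 3

The preceding proof shows that a critical block that is not a loop has arity at least $R\ge3$. In a circuit of neurons, the critical block is therefore a loop. If it has $r$ neurons, then

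$$\operatorname{td}(E/K)\le r.\tag{S8}$$

*Item 1.* Every derivative of a first-order activation is a Nash function of its input and output. By Lemma 1, all these derivatives belong to $E$. Item 1 of Lemma 6 then gives $\bar w,\ell\in E$, so $N\le\operatorname{td}(E/K)\le r$.

*Item 2.* Let $\mathcal D_0$ be the kernel of the $E$-linear map $\mathcal D\to E^N$, $\xi\mapsto\xi z$. Put

$$\mathcal V=\{\xi B:\xi\in\mathcal D_0\}\subseteq E^{(n-1)\times(d-1)}.$$

We first show that $\mathcal V$ has codimension at most $r$. Let $\mathcal Z$ be the space of vector fields over $\mathbb M$ that kill $z$. It is defined by the vanishing of the right-hand sides of (S2) and (S3). Since $n\le d$, the matrix $B$ has full row rank. Thus every value of $\xi B$ can be completed, by choosing $\xi c$ and $\xi v$, to an element of $\mathcal Z$. Kernels commute with extension of scalars, so

$$\mathbb M\mathcal D_0=\mathbb M\mathcal D\cap\mathcal Z.$$

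This has codimension at most $r$ in $\mathcal Z$. Its image $\mathbb M\mathcal V$ under the surjection $\xi\mapsto\xi B$ has codimension at most $r$, as claimed.

For $X\in\mathcal V$, Eqs. (S2) and (S3) give $X\ell\in E$ and $X^\top\bar w\in E$. Let the rows of the matrices in $\mathcal V$ span a space of codimension $i$, and let their columns span a space of codimension $j$. Then $\operatorname{td}(E(\bar w,\ell)/E)\le i+j$ and $\dim\mathcal V\le(d-1-i)(n-1-j)$. With (S8), this yields

$$N\le r+i+j,\qquad r\ge(n-1)(d-1)-(d-1-i)(n-1-j).$$

If $i=0$ or $j=0$, the second inequality gives $r\ge(n-1)(i+j)$, and the first then gives $r\ge(1-1/n)N$. If $i,j\ge1$, the second gives $r\ge N-1$, which is at least $(1-1/n)N$ because $N\ge n$. ∎

### Proof of Theorem 4

The states $t=\bar w$ and $t=\ell$ both suffice, the latter by Eq. (4). The smaller of them has dimension $\kappa$. We turn to the lower bound.

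For a finite-dimensional $\mathbb Q$-subspace $A$ of $\mathbb R[[x-x_0]]/\mathbb R$, let $F(A)$ be the closure of the field generated over $K_0$ by all $\zeta,e^\zeta$ with $\zeta$ representing an element of $A$. Define

$$\delta(A)=\operatorname{td}(F(A)/K_0)-\dim_{\mathbb Q}A.$$

By (S1), $\delta\ge0$. Let $Z$ be the span of the entries of $z$. Lemmas 4 and 5 give $\dim Z=N$ and $\delta(Z)=0$. Transcendence degree is submodular, so

$$\delta(A\cap Z)\le\delta(A)+\delta(Z)-\delta(A+Z)\le\delta(A).\tag{S9}$$

*Step 1: every subspace of $Z$ of dimension $q\le\kappa$ has $\delta=q$.* Such a subspace is spanned by the entries of $\Lambda z$, where $\Lambda=(\Lambda',\Lambda'')$ is an integer $q\times N$ matrix of rank $q$. By Lemma 5, we may treat $x,\bar w,\ell$ as independent indeterminates.

Over $\mathbb R(x)$, the vector $\Lambda z$ is affine in $\ell$, with matrix $\Lambda''-\varepsilon^{-1}\Lambda'B$. The vector $e^{\Lambda z}$ is rational in $\bar w$, with logarithmic Jacobian

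$$(\Lambda'+\Lambda''X)\,S(\bar w)^{-1},\qquad X=S(\bar p)^{-1}B^\top S(\bar w).$$

The entries of $(B,\bar p,\bar w)$ are algebraically independent over $\mathbb R$, and hence so are those of $X$. The matrices $\Lambda''-\varepsilon^{-1}\Lambda'B$ and $\Lambda'+\Lambda''X$ thus represent restrictions of $\Lambda$ to generic subspaces of dimensions $d-1$ and $n-1$. Both have rank $q$. The $2q$ entries of $\Lambda z$ and $e^{\Lambda z}$ are therefore algebraically independent over $K_0$, and $\delta=2q-q=q$.

*Step 2: following the readout.* List the $m$ neurons in feedforward order. The input and output of neuron $j$ are, in some order, $\zeta_j$ and $e^{\zeta_j}$. Let $A_j$ be the span of $\zeta_1,\dots,\zeta_j$.

By Lemma 1, the input of neuron $j$ is algebraic over $F(A_{j-1})(t)$. This neuron therefore adds at most one to the transcendence degree, and adds nothing if $A_j=A_{j-1}$. Hence

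$$\operatorname{td}\big(F(A_j)(t)/K_0\big)\le f+\dim A_j.\tag{S10}$$

By (S9) and (S10), $\delta(A_j\cap Z)\le f$. The dimension of $A_j\cap Z$ starts at zero and grows by at most one at each step. If it reaches $\kappa$, Step 1 gives $f\ge\kappa$.

Otherwise its final value is some $q<\kappa$. Over $F(A_m)(t)$, the output $w$ is algebraic, and $\ell$ satisfies $q$ independent affine equations by Step 1. Thus

$$\operatorname{td}\big(F(A_m+Z)/K_0\big)\le f+\dim A_m+(d-1-q).$$

Since $\dim(A_m+Z)=\dim A_m+N-q$, we obtain

$$0\le\delta(A_m+Z)\le f-(n-1).$$

Therefore $f\ge n-1\ge\kappa$ in this case as well. ∎
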